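\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\ra{\rightarrow}
\def\la{\leftarrow}
\def\R{\mathbb{R}}

\begin{document}

\title{Identifiability of Structural Equation Models with Dependent Errors Having an Invariant Copula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
In this paper, we show that two distributions suffice to identify a causal model whose errors are dependent in an arbitrary and unknown way. The two distributions share the structural equations and the copula of the errors, and they differ by an unknown generic change of the error marginals. We prove that the graph, the equations and the copula are then identifiable for every smooth acyclic model with additive or location-scale errors and, more generally, with equations of bounded rank. We assume neither instruments, faithfulness nor Gaussianity, and any two variables may be confounded. The result extends, up to a permutation, to parametric models with feedback. For unrestricted smooth acyclic equations two distributions are not enough, but three are if one of the changes contracts the errors. The simplest change that preserves the copula is the rescaling with which \citet{Penna2018} equalizes the error variances. Rescalings are not generic, and we show that in linear models equal error variances make up for this.
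\end{abstract}

\section{PRELIMINARIES}

We consider a random vector $X=(X_1,\ldots,X_d)$ with values in $\R^d$. Smooth means infinitely differentiable. We write $\partial_j$ for the derivative in the $j$-th coordinate, $J_F$ for the absolute Jacobian determinant of a map $F$, and $x_{<j}$ for $(x_1,\ldots,x_{j-1})$.

A structural equation model (SEM) consists of a directed acyclic graph $G$, an error vector $N$, and the equations
\begin{equation}\label{eq:sem}
X_j=f_j(Pa_G(X_j),N_j), \qquad j=1,\ldots,d,
\end{equation}
where $Pa_G(X_j)$ denotes the parents of $X_j$. Each $f_j$ is smooth, varies with each parent, and is an increasing diffeomorphism of $\R$ in its last argument. The errors have a smooth positive joint density $\nu$ and are otherwise arbitrary. In particular, hidden causes may confound a variable with its own parents.

The SEM is additive if $f_j(x,n)=h_j(x)+n$ for all $j$. It has rank at most $r$ if every $f_j$ can be written as
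\[
f_j(x,n)=\sum_{i=1}^r u_{ji}(x)\,v_{ji}(n)
\]
for some smooth functions $u_{ji}$ and $v_{ji}$, none of which is assumed known. Additive equations and location-scale equations $h_j(x)+s_j(x)n$ have rank at most two.

Solving Equation \ref{eq:sem} gives $X=F(N)$ for a diffeomorphism $F$ of $\R^d$. We write $g=F^{-1}$. Note that $g_j$ is a function of $x_j$ and its parents, and that $\partial_j g_j>0$. The objects that belong to a second SEM carry a tilde. Two SEMs are equivalent if they generate the same distribution and $\tilde g_j=\phi_j\circ g_j$ for some increasing diffeomorphisms $\phi_j$ of $\R$. This means that $\tilde f_j(x,\phi_j(n))=f_j(x,n)$, so that only the scale on which each error is recorded differs. Equivalent SEMs have the same graph, rank and error copula, and they agree on every intervention and counterfactual. If both are additive, then $\tilde h_j-h_j$ is constant.

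A change is a map $\gamma(n)=(\gamma_1(n_1),\ldots,\gamma_d(n_d))$ whose components are increasing diffeomorphisms of $\R$. Replacing $N$ with $\gamma(N)$ alters the error marginals and preserves the copula. Conversely, two error distributions with the same copula and smooth positive marginal densities differ by a change. We denote the density of $F(N)$ by $p_0$ and that of $F(\gamma(N))$ by $p_\gamma$. Thus,
\begin{equation}\label{eq:density}
p_\gamma(x)=\frac{\nu(s)\,J_g(x)}{\prod_i\gamma_i'(s_i)} \qquad\text{where } s=\gamma^{-1}(g(x)).
\end{equation}
A SEM fits the pair $(p_0,p_\gamma)$ if it generates $p_0$ and, after some change $\tilde\gamma$ of its own errors, generates $p_\gamma$. No condition is imposed on $\tilde\gamma$. If a SEM fits the pair, then so does every equivalent SEM.

To say what a generic change is, fix smooth functions $\gamma^*_1,\ldots,\gamma^*_d$ and a smooth positive function $\omega$ on $\R$, and let
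\begin{equation}\label{eq:family}
\gamma_j(s)=\gamma_j^*(s)+\omega(s)\sum_{i=0}^{q-1}t_{ji}s^i .
\end{equation}
Let $\mathcal T$ be the set of those $t\in\R^{dq}$ for which $\gamma$ is a change. A statement holds for a generic change if there is a $q_0$ such that, for every $q\geq q_0$ and every choice of $\gamma^*$ and $\omega$, it holds for Lebesgue almost every $t\in\mathcal T$.\footnote{This is prevalence in the sense of \citet{Huntetal.1992}, with an explicit space of perturbations.} For instance, $\gamma^*=0$ and $\omega=1$ give the increasing polynomials. If $\omega(s)=e^{-s^2}$ and $\gamma^*$ is a change with derivatives bounded away from zero, then $\mathcal T$ contains a neighborhood of the origin, and we obtain arbitrarily small perturbations of $\gamma^*$. Since $\mathcal T$ is convex, its boundary has measure zero. We therefore replace $\mathcal T$ with its interior.

A map $T$ of $\R^d$ is triangular for the order $X_1,\ldots,X_d$ if each $T_j$ depends only on $x_1,\ldots,x_j$ and is increasing in $x_j$. The triangular diffeomorphisms form a group, and $F$ is triangular for every order compatible with $G$. The following lemma is the known uniqueness of the Knothe-Rosenblatt map \citep{Bogachevetal.2005}.

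\begin{lemma}\label{lem:triangular}
For a given order, at most one triangular diffeomorphism carries a given positive density to another.
\end{lemma}

\begin{proof}
It suffices to show that a triangular diffeomorphism $T$ that preserves a positive density is the identity. Assume that $T_i(x)=x_i$ for all $i<j$. Then, for almost every $x_{<j}$, the increasing map $T_j(x_{<j},\cdot)$ preserves the conditional distribution of $X_j$. The conditional distribution function is strictly increasing, and thus this map is the identity. By continuity, $T_j(x)=x_j$ everywhere.
\end{proof}

\section{IDENTIFIABILITY}

\citet{PetersandBuhlmann2014} identify a linear Gaussian SEM from one distribution when the errors are independent and have equal variances. \citet{Penna2018} considers dependent errors whose conditional independences are given by the undirected edges of an AMP chain graph \citep{Anderssonetal.2001}.\footnote{The random choice of parameters in that work is needed for more than faithfulness. Let $0<a<1$, let $X_1$ and $X_2$ be independent with unit variance, and let $X_3$ have variance $1+a^2$ and covariance $a$ with each of them. This Gaussian distribution is faithful to both $X_1\ra X_3-X_2$ and $X_1-X_3\la X_2$, and all the error variances equal one in both.} \citet{WangandBhattacharyya2021} give other conditions for the same graphs. In a chain graph, however, no variable is confounded with its ancestors. Without a restriction of this kind one distribution says nothing about the equations, because any $\tilde F$ generates it from the errors $\tilde g(X)$. Equal variances do not settle the matter either. For a Gaussian pair, $var(X_2-\beta X_1)=var(X_1)$ has a solution whenever $var(X_2|X_1)\leq var(X_1)$, and likewise in the other direction. Both inequalities hold on an open set.

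We start from another ingredient of \citet{Penna2018}. Lemma 2 of that work shows that rescaling the errors leaves their dependence structure intact, and rescaling is used there as a preprocessing step. We assume instead that the system is observed both before and after its errors are transformed, for instance in two regimes or populations. The transformation is an unknown change.

The closest earlier results are of three kinds. The first kind concerns linear models. \citet{Rigobon2003}, \citet{Rothenhausleretal.2015} and \citet{Zouetal.2026} let the error variances vary while the covariances stay fixed. \citet{KleinandVella2010} and \citet{Weber2010} keep the error correlations fixed instead, which is the second-moment version of our assumption. \citet{Xuetal.2026} recover a linear model with arbitrary confounding from rescalings of the errors in many environments, under a rank condition on the quartic monomials of the scale factors. The second kind concerns nonlinear models with independent errors, which \citet{Montagna2026} and \citet{MontagnaandLocatello2026} identify from three environments. The third kind concerns a confounded treatment and outcome in a known order, with a discrete instrument that is excluded from the outcome equation \citep{Torgovitsky2015,DHaultfoeuilleandFevrier2015}. Invariance of a copula has been used as an identifying assumption in that setting \citep{Chernozhukovetal.2024}. Our main result allows nonparametric equations, arbitrary dependence and an unknown order at the same time, and it uses two distributions, which is the fewest possible.

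The proof is a count of parameters. Suppose that a second SEM fits $(p_0,p_\gamma)$, and let $\kappa=\tilde\gamma^{-1}$. Its errors have density $\tilde\nu(y)=p_0(\tilde F(y))J_{\tilde F}(y)$ before the change and $\tilde\nu(\kappa(y))\prod_i\kappa_i'(y_i)$ after it. Therefore,
\begin{equation}\label{eq:key}
p_\gamma(\tilde F(y))=p_0(\tilde F(\kappa(y)))\,\frac{J_{\tilde F}(\kappa(y))}{J_{\tilde F}(y)}\,\prod_i\kappa_i'(y_i)
\end{equation}
for all $y$. We evaluate this identity on an $m\times m$ grid. The second SEM and its change enter the resulting $m^2$ equations through only $O(m)$ numbers. If that SEM mixes up the true errors, then the grid can be chosen so that $\gamma$ moves the $m^2$ left-hand sides independently, and the equations almost never have a solution.

The next two lemmas make this precise. The first is a transversality argument of the type used by \citet{Saueretal.1991}. Like Equations \ref{eq:density} and \ref{eq:key}, it does not use acyclicity.

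\begin{lemma}\label{lem:count}
Let $Z\subseteq\R^L$ be open and let $K>L$. For $a=1,\ldots,K$, let $x^a:Z\to\R^d$ and $c^a:Z\to\R$ be smooth maps that do not depend on $t$. If $q\geq 2K$, then for almost every $t\in\mathcal T$ there are no $z\in Z$ and $j$ such that the $K$ numbers $g_j(x^a(z))$ are distinct and $p_\gamma(x^a(z))=c^a(z)$ for all $a$.
\end{lemma}

\begin{proof}
Fix $j$, and let $Z_j$ be the open subset of $Z$ on which the numbers $g_j(x^a(z))$ are distinct. Define $H:\mathcal T\times Z_j\to\R^K$ by
\[
H_a(t,z)=p_\gamma(x^a(z))-c^a(z).
\]
This map is smooth by Equation \ref{eq:density} and the implicit function theorem. We show that its derivative is onto at every $(t,z)$.

The numbers $s^a=\gamma_j^{-1}(g_j(x^a(z)))$ are distinct. Fix an index $b$. By Hermite interpolation, there is a polynomial $P$ of degree less than $2K$ such that $\psi=\omega P$ vanishes at every $s^a$, while $\psi'(s^b)=1$ and $\psi'(s^a)=0$ for $a\neq b$. Move $t$ so that $\gamma_j$ becomes $\gamma_j+\epsilon\psi$. The points $\gamma^{-1}(g(x^a(z)))$ do not move, because $\psi(s^a)=0$. Hence, the only quantity that moves in the $K$ instances of Equation \ref{eq:density} is $\gamma_j'(s^b)$. The derivative of $H$ in this direction is then $-p_\gamma(x^b(z))/\gamma_j'(s^b)$ times the $b$-th unit vector, and this factor is non-zero.

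It follows that $H^{-1}(0)$ is empty or a smooth manifold of dimension $dq+L-K<dq$. Its projection to $\mathcal T$ has measure zero. Finally, take the union over $j$.
\end{proof}

An $m$-grid in two distinct coordinates $l$ and $k$ is a set of points $y^{ab}\in\R^d$, $1\leq a,b\leq m$, such that $y^{ab}_l$ depends only on $a$, $y^{ab}_k$ depends only on $b$, and the other coordinates are constant. Note that a change maps an $m$-grid to an $m$-grid.

\begin{lemma}\label{lem:grid}
Let $\varphi:\R^d\to\R$ be smooth, let $l\neq k$, and let $\partial_l\varphi$ and $\partial_k\varphi$ be both non-zero at some point. Then, for every $m$, there is an $m$-grid in the coordinates $l$ and $k$ on which $\varphi$ takes $m^2$ distinct values.
\end{lemma}

\begin{proof}
Let $y$ be the point. Obtain $y^{ab}$ by adding $\epsilon a/\partial_l\varphi(y)$ to $y_l$ and $\epsilon mb/\partial_k\varphi(y)$ to $y_k$. Then, $\varphi(y^{ab})=\varphi(y)+\epsilon(a+mb)+o(\epsilon)$. The integers $a+mb$ are distinct, and so any small enough $\epsilon>0$ will do.
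\end{proof}

We can now prove our main result. Only the change is required to be generic. The graph, the equations and the error density are arbitrary.

\begin{theorem}\label{the:main}
Consider any SEM and any $r$. For a generic change $\gamma$, every SEM of rank at most $r$ that fits $(p_0,p_\gamma)$ is equivalent to the given one. One may take $q_0=2(2d+6r+3)^2$. In particular, additive and location-scale SEMs with arbitrarily dependent errors are identifiable from $p_0$ and $p_\gamma$.
\end{theorem}

\begin{proof}
There are finitely many orders, and so it suffices to consider the second SEMs that are compatible with one fixed order. Rename the variables so that it is $X_1,\ldots,X_d$. This order need not be compatible with $G$. For a second SEM, let
\[
w=g\circ\tilde F ,
\]
which is the diffeomorphism that maps its errors to the true errors. Call the second SEM a $k$-candidate if it is compatible with the order, has rank at most $r$, and satisfies $\tilde f_i=f_i$ for all $i>k$.

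We first show that, for almost every $t$, every $k$-candidate that fits $(p_0,p_\gamma)$ satisfies
\begin{equation}\label{eq:claim}
\partial_l w_j\cdot\partial_k w_j=0 \quad\text{everywhere, for all $j$ and all $l<k$.}
\end{equation}
We may assume that $k$-candidates exist, so that each $f_i$ with $i>k$ has its parents among $X_{<i}$. Take a $k$-candidate, and write $\tilde f_k(x_{<k},y_k)=u(x_{<k})\cdot v(y_k)$ where $u$ and $v$ take values in $\R^r$. If $x=\tilde F(y)$, then
\[
x_k=u\cdot v,\qquad x_i=f_i(x_{<i},y_i)\ \text{ for } i>k,\qquad
J_{\tilde F}(y)=\rho\,(u\cdot v')\prod_{i>k}\frac{\partial f_i}{\partial n}(x_{<i},y_i),
\]
where $\rho$ is the Jacobian determinant of $y_{<k}\mapsto x_{<k}$. Thus, $\tilde F(y)$ and $J_{\tilde F}(y)$ are smooth functions of
\begin{itemize}
\item the $d+r$ numbers $(x_{<k},y_{>k},u,\rho)$, which do not depend on $y_k$, and
\item the $2r$ numbers $(v,v')$, which depend only on $y_k$.
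\end{itemize}
These smooth functions are the same for all $k$-candidates, because they involve only the true equations.

Now consider an $m$-grid in the coordinates $l$ and $k$, with $l<k$. By the above, the values of $\tilde F$ and $J_{\tilde F}$ on it are given by $m(d+3r)$ numbers. The same holds on its image under $\kappa$. Moreover, $\prod_i\kappa_i'(y^{ab}_i)$ is a number that depends on $a$ times a number that depends on $b$. Collect all these numbers in a vector $z$ of length $L=2m(d+3r+1)$. Then, Equation \ref{eq:key} on the grid reads
\[
p_\gamma(x^{ab}(z))=c^{ab}(z),\qquad 1\leq a,b\leq m,
\]
where $x^{ab}(z)=\tilde F(y^{ab})$. The maps $x^{ab}$ and $c^{ab}$ are smooth on the open set $Z\subseteq\R^L$ where the denominators do not vanish. They depend on $k$, $m$ and the true SEM, but not on $t$, the candidate or $\kappa$. Take $m=2d+6r+3$, so that $K=m^2>L$, and discard the null set given by Lemma \ref{lem:count}. If Equation \ref{eq:claim} failed for a $k$-candidate that fits, then Lemma \ref{lem:grid} would give a grid on which the numbers $w_j(y^{ab})=g_j(x^{ab}(z))$ are distinct. This contradicts Lemma \ref{lem:count}.

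Fix $t$ outside the null sets for $k=1,\ldots,d$. Consider a SEM of rank at most $r$ that is compatible with the order and fits $(p_0,p_\gamma)$. We prove by downward induction on $k$ that it is equivalent to a SEM for which
\begin{equation}\label{eq:induction}
w_i(y)=y_i \text{ for all } i>k,\quad\text{and } w_1,\ldots,w_k \text{ depend only on } y_1,\ldots,y_k .
\end{equation}
There is nothing to prove for $k=d$. Assume Equation \ref{eq:induction} for some $k\geq1$. Since $g=w\circ\tilde g$, we have $\tilde g_i=g_i$ and thus $\tilde f_i=f_i$ for $i>k$. Hence, the SEM is a $k$-candidate and Equation \ref{eq:claim} applies. Moreover, $g_k=w_k(\tilde g_1,\ldots,\tilde g_k)$, and only the last argument depends on $x_k$. Differentiating in $x_k$ shows that $\partial_kw_k>0$ everywhere. By Equation \ref{eq:claim}, $w_k$ depends only on $y_k$. Since $w$ is onto, $w_k$ is an increasing diffeomorphism of $\R$.

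Suppose next that $\partial_kw_j\neq0$ at some point, for some $j<k$. By Equations \ref{eq:claim} and \ref{eq:induction}, the other partial derivatives of $w_j$ vanish there. The gradients of $w_j$ and $w_k$ are then parallel, which is impossible for a diffeomorphism. Therefore, $w_1,\ldots,w_{k-1}$ do not depend on $y_k$. Recording the $k$-th error as $w_k(\tilde N_k)$ gives an equivalent SEM that satisfies Equation \ref{eq:induction} for $k-1$. When $k=0$ we obtain $\tilde g=g$, as required.
\end{proof}

Since the copula of the errors is identified, so are all the marginal and conditional independences among them. The theorem therefore recovers the undirected edges of an AMP chain graph along with the directed ones. It also does so when there are semidirected cycles, or when two nodes are joined by edges of both kinds.

\section{FEEDBACK AND UNRESTRICTED EQUATIONS}

We first drop acyclicity. A system with feedback that can be solved smoothly in both directions still has the form $X=F(N)$, where $F$ is now any diffeomorphism. The definitions of $p_0$, $p_\gamma$ and fit carry over. A parametric family is a collection of maps $F_\theta:\R^d\to\R^d$, with $\theta$ in an open subset of some $\R^e$, such that $F_\theta(y)$ is smooth in $(\theta,y)$. Examples are the linear systems $(I-\beta)^{-1}y$ with cycles allowed, and the neural networks with a given architecture and smooth activations. The error density and the change remain nonparametric.

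\begin{theorem}\label{the:parametric}
Let $F$ be any diffeomorphism, let $N$ have any smooth positive density, and fix a parametric family. The following holds for a generic change $\gamma$. If a diffeomorphism $\tilde F$ of the family fits $(p_0,p_\gamma)$, then there are a permutation $\pi$ and diffeomorphisms $\phi_j$ of $\R$ such that $g_j=\phi_j\circ\tilde g_{\pi(j)}$ for all $j$. If moreover $F$ and $\tilde F$ come from acyclic SEMs, then these are equivalent.
\end{theorem}

\begin{proof}
An $m$-grid in two given coordinates is described by $2m+d-2$ numbers. Let $z$ consist of these numbers, the values of the corresponding $\kappa_i$ and $\kappa_i'$ at them, and $\theta$. On the grid, Equation \ref{eq:key} has the form required by Lemma \ref{lem:count}, where $L=e+3(2m+d-2)$ and $Z$ is the open set on which the Jacobians involved are non-zero. Choose $m$ with $m^2>L$, and discard the resulting null set for each pair of coordinates.

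Let $w=g\circ\tilde F$. By Lemmas \ref{lem:count} and \ref{lem:grid}, no $w_j$ has two non-zero partial derivatives at the same point. The Jacobian matrix of $w$ is invertible, and thus it has the zero pattern of a permutation matrix at every point. This pattern is locally constant and hence constant. This proves the first statement.

Now let both SEMs be acyclic. Since $g_j$ varies with $x_j$, so does $\tilde g_{\pi(j)}$. Hence, $X_j$ equals or precedes $X_{\pi(j)}$ in an order compatible with $\tilde G$. This holds for all $j$, which forces $\pi$ to be the identity. Finally, $\phi_j$ is increasing because $\partial_jg_j$ and $\partial_j\tilde g_j$ are positive.
\end{proof}

For linear systems, the theorem identifies $I-\beta$ up to the order and scale of its rows. This is the ambiguity that remains with independent non-Gaussian errors too \citep{Lacerdaetal.2008}.

We return to acyclic SEMs and drop the bound on the rank. Then, one generic change is not enough. To see it, let $X_1=N_1$ and $X_2=N_2$, and let $\gamma_j(s)>s$ for all $s$. This holds for all small $t$ when $\gamma^*_j(s)=s+1$ and $\omega(s)=e^{-s^2}$. The quotient of $\R$ by the iterates of $\gamma_j$ is a circle, and so there is an increasing diffeomorphism $\phi_j$ with $\phi_j\circ\gamma_j=\phi_j+1$. The SEM
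\[
X_1=\tilde N_1,\qquad X_2=\phi_2^{-1}\big(\phi_1(X_1)+\tilde N_2\big)
\]
with $\tilde N_1=N_1$ and $\tilde N_2=\phi_2(N_2)-\phi_1(N_1)$ fits $(p_0,p_\gamma)$: Apply $\gamma_1$ to its first error and leave the second alone. It has the edge $X_1\ra X_2$, whereas the true SEM has no directed edge.

We remove this ambiguity with a third distribution. A change $\delta$ is a contraction if each $\delta_j$ has exactly one fixed point, and its derivative there is less than one. For smooth positive marginal densities, this says that the old and new distribution functions of each error meet once, at a point where the new density is the larger. Any rescaling by factors smaller than one is an example. Iterating a map towards such a crossing point is also the device used by \citet{Torgovitsky2015} and \citet{DHaultfoeuilleandFevrier2015}. We combine it with the following result of \citet{Sternberg1957}: Near a fixed point with derivative $\lambda\in(0,1)$, a smooth map of $\R$ is conjugate to $s\mapsto\lambda s$ by a smooth local diffeomorphism.

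\begin{lemma}\label{lem:contraction}
Fix an order and two positive densities $p_0$ and $p_1$. Consider the SEMs compatible with the order that generate $p_0$ and, after some contraction, $p_1$. There is a parametric family such that each of these SEMs is equivalent to one whose map $\tilde F$ is in the family.
\end{lemma}

\begin{proof}
Take one of these SEMs, with contraction $\tilde\delta$. Let $\lambda_j$ be the derivative of $\tilde\delta_j$ at its fixed point. The function $\tilde\delta_j(s)-s$ is positive to the left of this point and negative to the right, and thus every orbit of $\tilde\delta_j$ converges to it. Sternberg's result gives an increasing local diffeomorphism $\phi_j$ with $\phi_j\circ\tilde\delta_j=\lambda_j\phi_j$. The formula $\phi_j(s)=\lambda_j^{-i}\phi_j(\tilde\delta_j^{\,i}(s))$, for large $i$, extends it to a smooth function on $\R$ with positive derivative. Its image is an open interval that contains zero and is closed under division by $\lambda_j$, and so it is $\R$. By passing to an equivalent SEM, we may therefore assume that the contraction is $\Lambda=diag(\lambda_1,\ldots,\lambda_d)$.

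The triangular diffeomorphism $T=\tilde F\circ\Lambda\circ\tilde F^{-1}$ carries $p_0$ to $p_1$. By Lemma \ref{lem:triangular}, it is the same for all the SEMs considered. So is $\Lambda$, which is the diagonal of the Jacobian matrix of $T$ at its only fixed point. Fix one of these SEMs, with map $\bar F$. For any other, $c=\bar F^{-1}\circ\tilde F$ commutes with $\Lambda$, and thus $c(y)=\Lambda^{-i}c(\Lambda^iy)$ for all $i$. Choose an integer $\ell$ such that $\eta=(\max_j\lambda_j)^\ell/\min_j\lambda_j<1$. A partial derivative of order $\ell$ of $c_j$ at $y$ is at most $\eta^i$ times the same derivative at $\Lambda^iy$, in absolute value. Letting $i\to\infty$ shows that it vanishes. Therefore, $\tilde F=\bar F\circ c$ where $c$ is a polynomial map of degree less than $\ell$. These maps form a parametric family.
\end{proof}

\begin{theorem}\label{the:three}
Consider any SEM and any contraction $\delta$. The following holds for a generic change $\gamma$. Every SEM that generates $p_0$, generates $p_\delta$ after some contraction, and generates $p_\gamma$ after some change is equivalent to the given one.
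\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:contraction} to $p_0$ and $p_\delta$, once for each order. This gives finitely many parametric families, which do not depend on $\gamma$. Apply Theorem \ref{the:parametric} to each of them.
\end{proof}

The example above shows that $p_\delta$ cannot be left out of this theorem. The next section shows that $p_\gamma$ cannot be left out either.

\section{EQUAL VARIANCES}

The results so far say nothing about a single rescaling, which may lie in the exceptional set. We now treat this case for linear SEMs $X=\beta X+N$, using only second moments. Let $U=(I-\beta)^{-1}$, and let $N$ have mean zero and any positive definite covariance matrix $\Omega$. After the errors are rescaled by a positive diagonal matrix $D$, the covariance matrix of $X$ is
\[
\Sigma(D)=UD\Omega DU^T .
\]
A second linear SEM matches $D$ if its covariance matrix is $\Sigma(I)$ and, after some rescaling $\tilde D$ of its errors, is $\Sigma(D)$.

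Fix an order, not necessarily compatible with $G$, and rename the variables so that it is $X_1,\ldots,X_d$. Let $C(D)$ be the lower triangular Cholesky factor of $\Sigma(D)$. Let $T(D)=C(D)C(I)^{-1}$, and let $\Lambda(D)$ be the diagonal part of $T(D)$. These matrices are analytic in $D$, and $\Sigma(D)=T(D)\Sigma(I)T(D)^T$.

\begin{lemma}\label{lem:linear}
For almost every $D$, the diagonal entries of $\Lambda(D)$ are distinct. When they are, exactly one coefficient matrix $\tilde\beta$ compatible with the order belongs to a linear SEM that matches $D$.
\end{lemma}

\begin{proof}
Note that $C(D)_{kk}$ is the standard deviation of the residual of $X_k$ on $X_{<k}$. It is unaffected by adding multiples of earlier rows of $U$ to later rows. By such operations, we can make the first non-zero entries of the rows lie in distinct columns $\pi(1),\ldots,\pi(d)$. For $D=diag(\epsilon,\epsilon^2,\ldots,\epsilon^d)$, it follows that $C(D)_{kk}=O(\epsilon^{\pi(k)})$ as $\epsilon\to0$. The product of these entries is a positive constant times $\det D=\prod_k\epsilon^{\pi(k)}$. Hence, each has exactly the order $\epsilon^{\pi(k)}$, and the diagonal entries of $\Lambda(D)$ are distinct for small $\epsilon$. By analyticity, they are distinct for almost every $D$.

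Let $A=I-\tilde\beta$, which is lower triangular with unit diagonal. The second SEM must have error covariance matrix $A\Sigma(I)A^T$. By uniqueness of the Cholesky factor, it matches $D$ through $\tilde D$ if and only if $A^{-1}\tilde DA=T(D)$. This forces $\tilde D=\Lambda(D)$, and so the condition is
\begin{equation}\label{eq:eigen}
T(D)=A^{-1}\Lambda(D)A .
\end{equation}
That is, the rows of $A$ are left eigenvectors of $T(D)$. When the eigenvalues are distinct, there is exactly one such $A$.
\end{proof}

With Gaussian errors, a rescaling thus almost never rules out any order. If $D$ is close to $I/2$ then so is $\Lambda(D)$, which shows that a contraction alone is not enough in Theorem \ref{the:three}. Equal error variances in one of the two distributions restore identifiability.

\begin{theorem}\label{the:equal}
Consider any linear SEM with equal error variances and positive definite $\Omega$. For almost every $D$, every linear SEM that matches $D$ and has equal error variances before rescaling satisfies $\tilde\beta=\beta$ and $\tilde\Omega=\Omega$.
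\end{theorem}

\begin{proof}
Fix an order as above. Let $A(D)$ be the solution of Equation \ref{eq:eigen}, defined on the dense set where the eigenvalues are distinct. Suppose that $A(D)\Sigma(I)A(D)^T$ has constant diagonal for a set of $D$ of positive measure. It suffices to show that the order is then compatible with $G$. Indeed, Lemma \ref{lem:linear} gives $A(D)=I-\beta$ for the compatible orders, and the other orders contribute only a null set.

By back substitution, the entries of $A(D)$ are analytic functions divided by products of differences of eigenvalues. After clearing denominators, the equality of the diagonal entries becomes a system of analytic equations. It therefore holds wherever $A(D)$ is defined. The first diagonal entry is $\Sigma(I)_{11}$, and so every row of $A(D)$ lies on a fixed ellipsoid. By taking limits, Equation \ref{eq:eigen} has, for every $D$, a solution $A$ in a fixed compact set of lower triangular matrices with unit diagonal. In particular,
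\begin{equation}\label{eq:bound}
\|T(D)-I\|\leq c\,\|\Lambda(D)-I\|
\end{equation}
for some constant $c$.

We next show that $D\mapsto\Lambda(D)$ maps the positive diagonal matrices onto themselves. Note that $D$ is recovered smoothly from $T(D)$, because $D_{jj}^2\Omega_{jj}=(U^{-1}\Sigma(D)U^{-T})_{jj}$. If $\Lambda(D)$ and its inverse stay bounded, then so do $T(D)$ and its inverse, and hence so do $D$ and its inverse. Thus, the map is proper. By Equation \ref{eq:bound}, the only preimage of $I$ is $I$, and $\|D-I\|=O(\|\Lambda(D)-I\|)$ near it. Hence, $I$ is a regular value with one preimage. The map has degree $\pm1$, and it is therefore onto.

Fix $k$. Choose $D_\epsilon$ such that $\Lambda(D_\epsilon)$ is the identity with its $k$-th diagonal entry replaced by $\epsilon$, and let $A_\epsilon$ be a corresponding solution in the compact set. As $\epsilon\to0$, the matrices $T(D_\epsilon)$ and hence $D_\epsilon$ stay bounded. Along a subsequence, $D_\epsilon$, $A_\epsilon$ and $\Lambda(D_\epsilon)$ converge to some $D_0$, $A_0$ and $\Lambda_0$, and
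\[
UD_0\Omega D_0U^T=A_0^{-1}\Lambda_0A_0\,\Sigma(I)\,A_0^T\Lambda_0A_0^{-T}.
\]
The kernel of the right-hand side is spanned by the $k$-th row of $A_0$. The kernel of the left-hand side is spanned by those rows of $I-\beta$ that correspond to zero diagonal entries of $D_0$. Therefore, some row of $I-\beta$ has its last non-zero entry in column $k$. This holds for every $k$, and so the map that sends each row to the column of its last non-zero entry is a permutation. It sends each $j$ to $j$ or beyond, since $I-\beta$ has unit diagonal. It is thus the identity, which means that the order is compatible with $G$.
\end{proof}

\section{SEARCH}

\begin{table}[t]
\caption{Algorithm for recovering an additive SEM from two distributions.}\label{tab:search}
\begin{center}
\begin{tabular}{|rl|}
\hline
&\\
& {\bf Input}: The densities $p_0$ and $p_\gamma$.\\
& {\bf Output}: The functions $h_j$, up to additive constants.\\
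&\\
1 & For each order in which a triangular diffeomorphism $T$ carries $p_0$ to $p_\gamma$\\
2 & \hspace{0.3cm} For each $j$, pick a smooth $\tilde h_j$ with $\tilde h_j(0)=0$ such that\\
  & \hspace{0.8cm} $\partial_jT_j(x_{<j},s+\tilde h_j(x_{<j}))=\partial_jT_j(0,s)$ for all $x_{<j}$ and $s$\\
3 & \hspace{0.3cm} If they all exist and $T$ acts on the residuals $x_j-\tilde h_j(x_{<j})$ as a change\\
4 & \hspace{0.8cm} Return $\tilde h_1,\ldots,\tilde h_d$\\
&\\
\hline
\end{tabular}
\end{center}
\end{table}

For additive SEMs, Theorem \ref{the:main} yields the procedure in Table \ref{tab:search}. The map in line 1 is obtained by matching conditional quantiles. If the order is compatible with $G$, then $T=F\circ\gamma\circ g$ by Lemma \ref{lem:triangular}, and thus
\[
\partial_jT_j(x)=\gamma_j'\big(x_j-h_j(x_{<j})\big).
\]
In words, moving the parents of $X_j$ translates an observable curve by exactly their causal effect, whatever the confounding. Hence, $h_j-h_j(0)$ solves line 2. If $\gamma_j$ is not affine, which is the generic case, then the periods of $\gamma_j'$ form a discrete set and there is no other continuous solution. The test in line 3 is then passed. Conversely, any functions that pass the test define an additive SEM that fits $(p_0,p_\gamma)$. For a generic change they are the true ones, by Theorem \ref{the:main}.

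This procedure works with exact densities and may visit all $d!$ orders. We have not shown that a greedy search over orders finds the right one, and we have no bounds on the sample size. Theorems \ref{the:main}--\ref{the:three} also require every error marginal to change, and they do not describe the exceptional changes explicitly. Finally, invariance of the copula is a substantive assumption. It holds when the environment affects how strongly each variable responds to its unobserved causes, but not how the units are ranked by them. It will typically fail when the environment introduces a new confounder.

\end{document}
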